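\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{sc}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Round Complexity of Diffusion Sampling\\ with Lipschitz Score Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

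\begin{document}
\maketitle

\begin{abstract}
Gupta, Cai and Chen showed that a diffusion model with $L$-Lipschitz scores can be sampled in $\wt O(L)$ parallel rounds. Without smoothness, $\wt O(\sqrt d)$ rounds are now known to suffice in dimension $d$. We prove that, given $L$-Lipschitz score estimates, the better of these two rates is optimal for every $L$ and $d$. Any sampler with polynomially many queries needs $\wt\Omega(\min\{L,\sqrt d\})$ rounds to reach total variation error $0.99$, at any inverse-polynomial score accuracy. Smoothness of the score network therefore improves the worst-case complexity exactly when $L$ is below $\sqrt d$, up to logarithms.

If the true scores must also be globally $L$-Lipschitz, we prove lower bounds of $\wt\Omega(\min\{L^{2/3},\sqrt d\})$ rounds in every dimension, and of $\wt\Omega(L^{1-\eta})$ rounds in dimension $L^{O_\eta(1)}$ for every $\eta>0$. The main construction uses threshold secret sharing to fix the order in which the reverse process decides a sequence of features, although the times of these decisions fluctuate far more than their spacing.
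\end{abstract}

\section{Introduction}

A diffusion model generates a sample by repeatedly evaluating a learned score. Many evaluations can run at once, so latency is governed by the number of \emph{rounds} of evaluations. Two general bounds on this number are known. Gupta, Cai and Chen~\cite{GCC24} obtained $\wt O(L)$ rounds for $L$-Lipschitz scores using Picard iteration. Anari et al.~\cite{ABC25} obtained $\wt O(\sqrt d)$ rounds with no smoothness using speculative rejection sampling.

These algorithms exploit unrelated properties of the reverse process, and one might hope to improve on both. In convex optimization, for example, acceleration replaces the smoothness parameter by its square root. The query lower bound of Xun and Price~\cite{XP26} is consistent with a rate of $\sqrt L$, and also with mixed rates such as $(Ld)^{1/4}$. Our main result rules out all such improvements.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:inf1}
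For every $L$ and $d$, any sampler that makes $\mathrm{poly}(d)$ queries to $L$-Lipschitz, $1/\mathrm{poly}(d)$-accurate score estimates needs
\[
\wt\Omega\bigl(\min\{L,\sqrt d\}\bigr)
\]
rounds to reach total variation error below $0.99$. This holds already for mixtures of unit-covariance Gaussians whose centers have norm $O(\sqrt d)$.
\end{theorem}

Together with the upper bounds (Appendix~\ref{app:upper}), this determines the round complexity up to logarithmic factors, jointly in $L$ and $d$. The theorem applies to sequential samplers too. Any guarantee of the form $\wt O(L^\alpha d^\beta)$ in this model must have $\alpha+2\beta\ge1$, whereas the constraint in~\cite{XP26} is $2\alpha+2\beta\ge1$.

Theorem~\ref{thm:inf1} places the Lipschitz condition on the estimates, which is all that Picard iteration on the reverse SDE needs. The analysis in~\cite{GCC24} also assumes that the true scores are Lipschitz everywhere. Our second result covers that setting.

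\begin{theorem}[Informal, see Theorems~\ref{thm:main} and~\ref{thm:global}]\label{thm:inf2}
Suppose that the true scores are also globally $L$-Lipschitz at every noise level. Then $\wt\Omega(\min\{L^{2/3},\sqrt d\})$ rounds are necessary. Moreover, for every $\eta>0$ there is $C_\eta$ such that $\wt\Omega(L^{1-\eta})$ rounds are necessary when $d\ge L^{C_\eta}$.
\end{theorem}

So the exponent of $L$ in the parallel theorem of~\cite{GCC24} is optimal under that paper's own assumptions. Under those assumptions our bounds leave a gap for intermediate $L$; see Section~\ref{sec:discussion}.

\subsection{Related work}

\paragraph{Parallel samplers.}
Picard iteration was applied to diffusion models by Shih et al.~\cite{SBE23} and analyzed in~\cite{GCC24,CRYR24}. Lipschitz assumptions on the estimates alone appear in~\cite{CRYR24,ZHH25}. Without smoothness, the $\wt O(\sqrt d)$ round bound of~\cite{ABC25} was recently matched by a sequential sampler of Chen, Chen and Chewi~\cite{CCC26}.

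\paragraph{Lower bounds.}
Xun and Price~\cite{XP26} proved that $\wt\Omega(\sqrt d)$ queries are necessary. Their instance is $O(d)$-Lipschitz, and its difficulty is a search over noise levels, which can be carried out in parallel. We borrow two of their ideas: random codebooks as targets, and an oracle that withholds information at atypical points. Kou and Wang~\cite{KW26} proved round lower bounds with approximate scores by making informative queries depend on earlier answers. Anari, Gao and Rubinstein~\cite{AGR24} proved an $\wt\Omega(n^{1/3})$ round bound for sampling $n$ variables from conditional marginals. Like these works, we follow the pattern of Nemirovski~\cite{Nem94}, in which each round uncovers only the next few hidden parameters.

\paragraph{Tools.}
We use Shamir's secret sharing~\cite{Sha79}, the proof of the leftover hash lemma~\cite{ILL89}, and the exchangeability of a signal with its posterior samples (the Nishimori identity). The trees in Appendix~\ref{app:global} adapt Valiant's amplification~\cite{Val84} and Ar{\i}kan's channel transforms~\cite{Ari09}. Their covariance is bounded by a parity coupling of the kind used in~\cite{CZ23}.

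\section{Preliminaries}

\subsection{Scores and posteriors}

Our targets are $q=\mathrm{law}(X+Z)$, where $X$ is finitely supported and $Z\sim\cN(0,I_d)$ is independent of $X$. Let $q_t$ be the law at time $t$ of $\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ started from $q$. With $\lambda=e^{-t}$, this is the law of $Y=\lambda X+Z$, and
\begin{equation}\label{eq:tweedie}
\nabla\ln q_t(y)=-y+\lambda\E[X\mid Y=y],\qquad
\nabla^2\ln q_t(y)=-I+\lambda^2\Cov(X\mid Y=y).
\end{equation}
Moving $y$ to $y+v$ tilts the posterior by the factor $e^{\lambda\ip{v,x}}$. A random vector $X$ is \emph{$\Lambda$-subgaussian} if $\E e^{\ip{v,X-\E X}}\le e^{\Lambda\|v\|^2/2}$ for all $v$. Unless marked otherwise, $c$, $C$ and the constants in $\lesssim$ are universal.

\subsection{Parallel sampling}

An \emph{$(R,N)$-sampler} makes at most $N$ queries in at most $R$ rounds, whatever answers it receives. A query $(t,y)$ returns $\wh s_t(y)$. The queries in a round may depend on earlier rounds and on internal randomness. Computation is unrestricted.

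\subsection{Assumptions}

\begin{assumption}[Bounded centers]\label{as:bdd}
$\|X\|\le D:=6\sqrt d$.
\end{assumption}
\begin{assumption}[Lipschitz estimates]\label{as:lip}
For every $t\ge0$, $\wh s_t$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Accurate estimates]\label{as:acc}
For every $t\ge0$, $\E_{q_t}\|\wh s_t-\nabla\ln q_t\|^2\le\esc^2$.
\end{assumption}
\begin{assumption}[Lipschitz true scores; imposed only where stated]\label{as:true}
For every $t\ge0$, $\nabla\ln q_t$ is $L$-Lipschitz.
\end{assumption}

Throughout, $L\ge1$, $0<\esc\le1$, and $\iota:=\ln(3dN/\esc)$.

\section{Technical overview}

This section is informal and ignores logarithmic factors.

\subsection{Ladders}

We attach keys $U_1,\dots,U_K$ to the signal $X$, and choose the target by fixing their values. We call the construction a \emph{ladder} if a typical observation, at any noise level, determines a prefix of the keys and says almost nothing about those beyond the next one.

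At a typical point, the score then depends on key $k+2$ only if the point already encodes the first $k$ keys. An accurate oracle can insist on this at every point, so a sampler learns $O(1)$ keys per round. If typical posteriors are $\Lambda$-subgaussian, we can make that oracle $\wt O(\Lambda)$-Lipschitz. We therefore want a ladder with $K\approx\Lambda\approx\sqrt d$.

\subsection{Ordering the keys}

Our building block is a random codebook in dimension $b$. As the noise decreases, its posterior collapses onto one codeword. The collapse takes time about $1/b$, but the moment at which it occurs fluctuates by $1/\sqrt b$. Giving each key its own block thus yields only $\sqrt b$ reliably ordered keys, with Lipschitz constant $b$.

Instead, we place $n\approx\sqrt b$ blocks in the same time window. They collapse in an unpredictable order, at intervals of about $1/b$. We share the $k$-th key among them so that \emph{any} $k$ blocks determine it. The keys then appear in a fixed order, regardless of the order of the blocks. Using $\sqrt b$ such groups in disjoint windows gives $b$ keys in dimension $b^2$.

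\subsection{Ruling out cascades}

Secret sharing correlates the blocks. Each decoded block reveals shares of the others and makes them easier to decode. A cascade would reveal many keys at once and destroy the Lipschitz bound.

Let $F(k)$ count the blocks that can be decoded with the help of $k$ shares. We choose $n$ so that $F$ has slope at most $1/2$, up to small fluctuations. It then has an essentially unique fixed point. Lemma~\ref{lem:replica} shows, with exponential tails, that two posterior samples agree on nearly exactly the blocks selected by this fixed point.

The same lemma gives smoothness. Among four posterior samples, almost every block is either identical in all four or distinct in all four. This bounds an exponential moment of $\ip{X^1-X^2,X^3-X^4}/b$, which implies that the posterior is $\wt O(b)$-subgaussian.

\subsection{Lipschitz true scores}

Each group has squared radius $O(b^{3/2})$, which bounds the true Lipschitz constant and gives the rate $L^{2/3}$. To reach $L^{1-\eta}$, we build a second ladder from trees of copy and parity gates. Each layer multiplies the worst-case covariance by $w$ and narrows the decoding window by a factor of order $w/\ln w$.

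\section{Discussion and Future Work}\label{sec:discussion}

Under Assumptions~\ref{as:bdd}--\ref{as:acc}, with sufficiently small inverse-polynomial score error, the round complexity is $\wt\Theta(\min\{L,\sqrt d\})$. With Assumption~\ref{as:true} added, we determine it up to logarithms for $L\ge d^{3/4}$, and up to a further factor $L^\eta$ for $L\le d^{1/C_\eta}$. We do not know the answer in between. In our main construction an atypical query can bring many blocks to the point of collapse together. A global smoothness assumption excludes this, and may permit a faster algorithm.

Our proofs use the freedom to answer inaccurately on a set of small probability. They give no lower bound for exact scores. We have not optimized the logarithmic factors.

\begin{thebibliography}{99}
\small
\bibitem{ABC25} N.~Anari, C.~Baronio, CJ Chen, A.~Haqi, F.~Koehler, A.~Li, T.-D.~Vuong. Parallel sampling via autospeculation. arXiv:2511.07869.
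\bibitem{AGR24} N.~Anari, R.~Gao, A.~Rubinstein. Parallel sampling via counting. STOC 2024.
\bibitem{Ari09} E.~Ar{\i}kan. Channel polarization. \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem{CCC26} F.~Chen, S.~Chen, S.~Chewi. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem{CRYR24} H.~Chen, Y.~Ren, L.~Ying, G.~Rotskoff. Accelerating diffusion models with parallel sampling: inference at sub-linear time complexity. NeurIPS 2024.
\bibitem{CCL23} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, A.~Zhang. Sampling is as easy as learning the score. ICLR 2023.
\bibitem{CZ23} X.~Chen, X.~Zhang. A near-linear time sampler for the Ising model with external field. SODA 2023.
\bibitem{GCC24} S.~Gupta, L.~Cai, S.~Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. arXiv, June 2024.
\bibitem{ILL89} R.~Impagliazzo, L.~Levin, M.~Luby. Pseudo-random generation from one-way functions. STOC 1989.
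\bibitem{KW26} Y.~Kou, Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
\bibitem{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} 10, 1994.
\bibitem{Sha79} A.~Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.
\bibitem{SBE23} A.~Shih, S.~Belkhale, S.~Ermon, D.~Sadigh, N.~Anari. Parallel sampling of diffusion models. NeurIPS 2023.
\bibitem{Val84} L.~Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms} 5, 1984.
\bibitem{XP26} Z.~Xun, E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem{ZHH25} M.~Zhang, S.~Huan, J.~Huang, N.~Boffi, S.~Chen, S.~Chewi. Sublinear iterations can suffice even for DDPMs. arXiv:2511.04844.
\end{thebibliography}

\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:ladder} converts any ladder into a lower bound. Appendices~\ref{app:main} and~\ref{app:global} construct the two ladders. Appendix~\ref{app:upper} records the upper bounds, and Appendix~\ref{app:helper} collects facts about subgaussian laws.

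Throughout, $B$ is the least power of two with $B\ge C_0d^2N/\esc^2$, for a large constant $C_0$. We set
\[
A=10\ln B\asymp\iota,\qquad \delta=B^{-2},\qquad \mathcal G=\{0,1/B,2/B,\dots,1\}.
\]

\section{From ladders to lower bounds}\label{app:ladder}

We write $U_{\le k}=(U_1,\dots,U_k)$, with $U_{\le k}=U$ for $k\ge K$.

\begin{definition}
A \emph{$(K,\Lambda)$-ladder}, with $\Lambda\ge1$, is a finitely supported random pair $(X,U)\in\R^d\times[B]^K$ such that $\|X\|\le D$, the law of $U$ is within $\delta$ of uniform in total variation, and the following holds. For each $\lambda\in\mathcal G$, with probability at least $1-\delta$ over $Y=\lambda X+Z$, the posterior $\nu=\nu_Y$ of $(X,U)$ has an index $\kappa\in\{0,\dots,K\}$, equal to $K$ if $\lambda=1$, for which:
\begin{enumerate}
\item[(L0)] $X$ is $\Lambda$-subgaussian under $\nu$;
\item[(L1)] some value of $U_{\le\kappa}$ has probability at least $1-\delta$;
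\item[(L2)] if $\kappa+2\le K$, no value of $U_{\kappa+2}$ has probability above $1/10$;
\item[(L3)] $\E_\nu\bigl\|\E_\nu[X\mid U]-\E_\nu[X\mid U_{\le\kappa+1}]\bigr\|\le\delta$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:gate}
Fix a $(K,\Lambda)$-ladder and an $(R,N)$-sampler with $2R+1\le K$. There is a value $\theta$ such that $q^\theta=\mathrm{law}(X+Z\mid U=\theta)$ has $O(A\Lambda)$-Lipschitz estimates satisfying Assumption~\ref{as:acc} on which the sampler has total variation error at least $0.99$.
\end{theorem}

\begin{proof}
\emph{The estimates.} Fix $\lambda\in\mathcal G$ and $\theta\in[B]^K$. Define
\begin{gather*}
\pi_k(y)=\nu_y(U_{\le k}=\theta_{\le k}),\qquad
m_k(y)=\E_{\nu_y}[X\mid U_{\le k}=\theta_{\le k}],\\
\Gamma_k=\{y: X\text{ is $\Lambda$-subgaussian under }\nu_y,\ \pi_k(y)\ge e^{-A}\}.
\end{gather*}
By Lemma~\ref{lem:tilt}, $m_0$ is $\Lambda$-Lipschitz on $\Gamma_0$. Extend it to a $\Lambda$-Lipschitz map $f_0$ on $\R^d$ by Kirszbraun's theorem. For $k\ge1$, Lemmas~\ref{lem:defect} and~\ref{lem:tilt} show that $m_k-m_0$ is $O(A\Lambda)$-Lipschitz on $\Gamma_k$, with norm at most $\sqrt{2A\Lambda}$. Extend it and project onto the ball of that radius, obtaining $f_k$. We choose $f_k$ as a function of $\lambda$ and $\theta_{\le k}$ only, and take it to be zero if $\Gamma_k$ is empty.

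For $0\le k\le K$, let
\begin{align*}
\Omega_k&=\{y\in\Gamma_0:\ \pi_k(y)\ge0.9,\text{ and }\pi_{k+2}(y)\le0.1\text{ if }k+2\le K\},\\
\phi_k(y)&=\bigl(1-2\sqrt\Lambda\,\mathrm{dist}(y,\Omega_k)\bigr)_+ .
\end{align*}
Let $\wh m_\lambda$ be the projection onto the ball of radius $D$ of
\begin{equation}\label{eq:oracle}
f_0+\frac{\sum_k\phi_kf_{k+2}}{\max\{1,\sum_k\phi_k\}}.
\end{equation}
Set $\wh s_t(y)=-y+e^{-t}\wh m_\lambda(y)$, where $\lambda\in\mathcal G$ is nearest to $e^{-t}$.

\emph{Smoothness.} If $\phi_k(y)>0$, Lemma~\ref{lem:tilt} puts $\nu_y$ within total variation $1/4$ of the posterior at a point of $\Omega_k$. Hence
\begin{equation}\label{eq:active}
\phi_k(y)>0\quad\Longrightarrow\quad \pi_k(y)>\tfrac12,\ \text{ and }\ \pi_{k+2}(y)<\tfrac12\text{ if }k+2\le K.
\end{equation}
Since $\pi_k$ is nonincreasing in $k$, at most two $\phi_k$ are nonzero at any point, and their indices are consecutive. So \eqref{eq:oracle} has derivative of norm $O(A\Lambda+\sqrt\Lambda\sqrt{A\Lambda})=O(A\Lambda)$ almost everywhere.

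\emph{Accuracy.} Take $\theta=U$ and $\lambda\in\mathcal G$. Except with probability $2\delta+B^3e^{-A}\le3\delta$, conditions (L0)--(L3) hold, $U_{\le\kappa}$ takes the value in (L1), and $\pi_{\kappa+3}(Y)\ge e^{-A}$. In that case $Y\in\Omega_\kappa\cap\Gamma_{\kappa+3}$, so $\wh m_\lambda(Y)$ is a convex combination of $m_{\kappa+1}(Y)$, $m_{\kappa+2}(Y)$ and $m_{\kappa+3}(Y)$. By (L3) and Jensen's inequality, $\E_\nu\|m_k-m_K\|\le2\delta$ for every $k\ge\kappa+1$. Therefore
\[
\E\|\wh m_\lambda(Y)-m_K(Y)\|^2\lesssim D^2\delta .
\]
To pass to other noise levels, condition on $U=\theta$. The mean squared distance of a map $f$ from the posterior mean is
\[
\E\|f(Y)-X\|^2-\min_{\|g\|\le D}\E\|g(Y)-X\|^2 .
\]
Changing $\lambda$ by at most $1/B$ changes the law of $(X,Y)$ by at most $D/B$ in total variation. For $\|f\|\le D$, it thus changes this quantity by $O(D^3/B)$. Summing over $\mathcal G$ and using \eqref{eq:tweedie},
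\begin{equation}\label{eq:err}
\E_\theta\sup_t\E_{q_t^\theta}\|\wh s_t-\nabla\ln q^\theta_t\|^2\lesssim BD^2\delta+D^3/B\lesssim\esc^2/C_0 .
\end{equation}

\emph{Hardness.} Fix the sampler's randomness, and regard its output as a query with $\lambda=1$ in round $R+1$. Consider a simulated run that answers round $r$ using only the terms $k\le2r-2$ of both sums in \eqref{eq:oracle}. These answers depend only on $\theta_{\le2r}$. So the queries in round $r$ depend only on $\theta_{\le2r-2}$.

Call a query $y$ in round $r$ \emph{lucky} if $\pi_{2r-1}(y)>1/2$. At most one value of $\theta_{2r-1}$ makes it lucky. Since $U$ is $\delta$-close to uniform, the simulated run has a lucky query with probability at most $(N+1)/B+\delta$. If it has none, then by \eqref{eq:active} it coincides with the real run, and the output lies outside
\[
\mathcal T_\theta=\{y:\pi_K(y)>1/2\text{ at }\lambda=1\}.
\]
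On the other hand, (L1) gives $\E_\theta\, q^\theta(\mathcal T_\theta)\ge1-2\delta$. Averaging over the sampler's randomness,
\[
\E_\theta\bigl[1-\TV(\text{output},q^\theta)\bigr]\le(N+1)/B+3\delta\lesssim1/C_0 .
\]
Markov's inequality, applied to this bound and to \eqref{eq:err}, gives the required $\theta$.
\end{proof}

\section{A ladder from secret sharing}\label{app:main}

Fix an integer $b$ with $C_1A^{5/2}\le b\le\sqrt d$. Let $Q$ be a prime in $[b,2b]$, and put
\[
n=\lfloor c_0\sqrt b/\ln Q\rfloor,\qquad \Delta=8\sqrt{bA},\qquad I(\lambda)=\tfrac b2\ln(1+\lambda^2).
\]
Here $c_0$ is a small constant, and $C_1$ is then chosen large. In particular $\Delta\le b/16$ and $Q\ge\max\{n,e^6\}$. Until the end of the construction, probabilities include all its random choices.

\subsection{One block}

A \emph{block} has $M$ independent codewords $x_c\sim\cN(0,I_b)$, where $b/8\le\ln M\le b/4$. A uniform message $C\in[M]$ is observed through $Y=\lambda x_C+Z$. Let $p$ be its posterior given $Y$ and the codebook. The \emph{level} of a message is
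\[
\ell(c)=\begin{cases}0&\text{if }p(c)\ge1-1/Q,\\ \lceil\log_Q(1/p(c))\rceil&\text{otherwise.}\end{cases}
\]
At most $Q^i$ messages have level at most $i$, and $p(c)\le Q^{1-\ell(c)}$.

\begin{lemma}\label{lem:block}
Let $\lambda\in[0,1]$.
\begin{enumerate}
\item[(i)] If $I(\lambda)\ge\ln M+\Delta$, then $\P(\ell(C)\ne0)\le5e^{-A}$.
\item[(ii)] If $I(\lambda)\le\ln M-\Delta$, then $\P(\ell(C)\le2n)\le5e^{-A}$.
\item[(iii)] In all cases, $\P(\ell(C)=i)\le1/(8n)$ for $1\le i\le2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(c)$ be the density of $\cN(\lambda x_c,I)$ relative to $\cN(0,(1+\lambda^2)I)$, evaluated at $Y$. Then $p\propto\rho$, and
\[
\ln\rho(C)=I(\lambda)+\frac{\|Y\|^2}{2(1+\lambda^2)}-\frac{\|Z\|^2}2 .
\]
By $\chi^2$ concentration, $|\ln\rho(C)-I(\lambda)|\le\Delta/2$ except with probability $4e^{-A}$.

(i) Given $(C,x_C,Y)$, every other $\rho(c)$ has mean one. So $1-p(C)>1/Q$ has conditional probability at most $QM/\rho(C)\le Qe^{-\Delta/2}\le e^{-A}$.

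(ii) The average $\bar\rho=\frac1M\sum_c\rho(c)$ is the density of the joint law of the codebook and $Y$ relative to the product of their marginals. Hence $\P(\bar\rho\le e^{-A})\le e^{-A}$. Outside the two exceptional events,
\[
p(C)=\rho(C)/(M\bar\rho)\le e^{A-\Delta/2}<Q^{-2n}.
\]

(iii) If $\lambda\le1/4$, apply (ii). Otherwise condition on $Y$, $C$ and the other codewords. Then $Z$ is Gaussian with covariance $\frac{\lambda^2}{1+\lambda^2}I\succeq I/17$. So $\|Z\|^2$ is a scaled $\chi^2_{b-1}$ variable plus an independent term, and has density $O(1/\sqrt b)$. The log-odds $\ln\frac{p(C)}{1-p(C)}$ equal a constant minus $\|Z\|^2/2$. The event $\ell(C)=i$ confines them to an interval of length at most $2\ln Q$. Its probability is thus $O(\ln Q/\sqrt b)\le1/(8n)$.
\end{proof}

\subsection{One group}

A \emph{group} consists of $n$ independent blocks with the same $M$. We now write $C=(C_1,\dots,C_n)$, $X=(x_{j,C_j})_{j\le n}$ and $Y=(Y_j)_{j\le n}$, and let $p_j,\ell_j$ refer to block $j$.

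Draw independent uniformly random functions $H_{k,j}:[M]\to\F_Q$ for $k,j\in[n]$. For $c\in[M]^n$ put $H_k(c)=(H_{k,j}(c_j))_{j\le n}$. Let $\mathrm{RS}_k\subseteq\F_Q^n$ consist of the evaluations at $n$ fixed distinct points of polynomials of degree less than $k$. Define
\[
\sigma(c)=\bigl(H_k(c)+\mathrm{RS}_k\bigr)_{k\le n},\qquad \Phi_k(c)=(H_1(c),\dots,H_k(c)).
\]
The \emph{public data} are the codebooks, the functions $H$, and the tuple of cosets $\sigma(C)$. Given the public data and $Y$, the posterior $\nu$ of $C$ is $\bigotimes_jp_j$ conditioned on the value of $\sigma$. Let $C^1=C$, and let $C^2,C^3,C^4$ be independent samples from $\nu$. These four \emph{replicas} are i.i.d.\ given the public data and $Y$.

For two replicas, define the agreement set and agreement depth
\[
T(C,C')=\{j:C_j=C'_j\},\qquad \tau(C,C')=\max\{0\le k\le n:\Phi_k(C)=\Phi_k(C')\}.
\]
An element of $\mathrm{RS}_k$ with $k$ zeros vanishes, so
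\begin{equation}\label{eq:shamir}
|T|\le\tau .
\end{equation}
Finally, put
\[
F(k)=\#\{j:\ell_j(C_j)\le k\},\qquad k_*=\min\{k\ge0:F(k)\le k\},\qquad S_*=\{j:\ell_j(C_j)\le k_*\}.
\]
Since $F$ is nondecreasing, $|S_*|=F(k_*)=k_*\le n$. These quantities do not depend on $C'$.

\begin{lemma}[Agreement of replicas]\label{lem:replica}
Let $V(C,C')=|T\triangle S_*|+|\tau-k_*|$. Then $\E e^{V/40}\lesssim n^2$.
\end{lemma}

\begin{proof}
As $V\le2n$, it suffices to prove $\P(V>20u)\lesssim n^2e^{-u}$ for integers $4\le u\le n$.

\emph{Step 1: $F$ grows slowly.} For $0\le k\le k'\le2n$, Lemma~\ref{lem:block}(iii) shows that $F(k')-F(k)$ is binomial with mean at most $(k'-k)/8$. Its exponential moment is at most $e^{(k'-k)/4}$. So, except with probability $O(n^2e^{-u})$,
\begin{equation}\label{eq:slope}
F(k')-F(k)\le(k'-k)/2+u\qquad\text{for all }0\le k\le k'\le2n .
\end{equation}

\emph{Step 2: replicas agree on blocks of low level.} Consider the event that for some $j$ and some $0\le i\le n-u$, a message $c\ne C_j$ of level at most $i$ satisfies $H_{k,j}(c)=H_{k,j}(C_j)$ for all $k\le i+u$. The functions $H$ are independent of the codebooks, $C$ and $Y$. A union bound therefore gives this event probability at most $n^2Q^{-u}$. Outside it, $\ell_j(C'_j)\le\tau-u$ implies $j\in T$. By exchangeability, with the same failure probability, $\ell_j(C_j)\le\tau-u$ implies $j\in T$.

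Also, the number of blocks having a level-zero message different from $C'_j$ is binomial with mean at most $n/Q\le1$. It exceeds $u$ with probability $O(e^{-u})$.

Put $k_1=(\tau-u)_+$. Outside these events, $T$ contains all but at most $u$ of the blocks with $\ell_j(C_j)\le k_1$. By \eqref{eq:shamir}, $F(k_1)\le k_1+2u$. If $k_1\le k_*$, then \eqref{eq:slope} gives $F(k_1)\ge k_*-(k_*-k_1)/2-u$, and so $k_*-k_1\le6u$. Whether or not $k_1\le k_*$, we conclude using \eqref{eq:slope} that
\begin{equation}\label{eq:lower}
\tau\ge k_*-6u,\qquad |S_*\setminus T|\le5u .
\end{equation}

\emph{Step 3: replicas do not agree much further.} For a fixed $k\in[n]$, let $\mathcal B_k$ be the event that $F(k')\le k'-u$ for all $k'\ge k$. We claim that
\begin{equation}\label{eq:claim}
\P(\tau\ge k,\ \mathcal B_k)\le3ne^{-u}.
\end{equation}
Let $S=\{j:\ell_j(C_j)\le k\}$ and $s=|S|$, and reveal $W=(S,C_S)$. Given the codebooks, $Y$ and $W$, the messages have a product law $p'$. It consists of point masses on $S$ and the laws $p_j(\,\cdot\mid\ell_j>k)$ off $S$. Write $\beta_j=p_j(\ell_j>k)$. Since $\P(j\notin S,\ \beta_j<x)\le x$, the event
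\[
\mathcal E=\{\beta_j\ge Q^{-u/4}\text{ for all }j\notin S\}
\]
fails with probability at most $nQ^{-u/4}$. Define
\begin{gather*}
\alpha=\nu\{c:\Phi_k(c)=\Phi_k(C)\},\qquad Z_0=p'\{c:\sigma(c)=\sigma(C)\},\\
Z_1=p'\{c:\sigma(c)=\sigma(C),\ \Phi_k(c)=\Phi_k(C)\},\qquad z_m=\prod_{i=1}^nQ^{\max(i,m)-n}.
\end{gather*}
The left side of \eqref{eq:claim} equals $\E[\alpha\one_{\mathcal B_k}]$. We bound the three factors in
\[
\alpha=\frac{\alpha}{Z_1/Z_0}\cdot\frac{z_s}{Z_0}\cdot\frac{Z_1}{z_s}.
\]

The ratio $Z_1/Z_0$ is the posterior probability of the true value of $\Phi_k$ after $W$ is also revealed. Summing over the values of $\Phi_k$ shows that the first factor has mean at most one.

Given $W$ and $H$, the $i$-th coset in $\sigma$ takes at most $\min\{Q^{n-i},Q^{n-s}\}$ values. So $\sigma$ takes at most $1/z_s$ values. Summing over them shows that the second factor has mean at most one.

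For the third factor, fix the codebooks, $C$ and $Y$ in $\mathcal B_k\cap\mathcal E$, and average over $H$. Suppose $c$ agrees with $C$ exactly on $S\cup J$, where $J\subseteq S^c$ has size $r$, and let $m=s+r$. The vectors $H_i(c)-H_i(C)$ are independent and uniform on the subspace of vectors vanishing on $S\cup J$. This subspace meets $\mathrm{RS}_i$ in dimension $(i-m)_+$. So $c$ contributes to $Z_1$ with probability at most $z_mQ^{-(k-m)_+}$. Moreover,
\[
z_m/z_s=\prod_{i=1}^rQ^{s+i-1}.
\]
If $\ell$ is the $i$-th smallest of the levels $\ell_j(C_j)$, $j\in J$, then $s+i\le F(\ell)\le\ell-u$. The total $p'$-mass of such $c$ is therefore at most
\[
\prod_{j\in J}\frac{p_j(C_j)}{\beta_j}\le Q^{ru/4}\prod_{i=1}^rQ^{1-s-i-u}.
\]
There are at most $n^r\le Q^{ru/4}$ choices of $J$. For $r=0$ we use $k-s\ge u$. Altogether,
\[
\E_H[Z_1/z_s]\le Q^{-u}+\sum_{r\ge1}Q^{-ru/2}\le3Q^{-u/2}.
\]
Since $\alpha\le\alpha^{1/3}$, H\"older's inequality gives $\E[\alpha\one_{\mathcal B_k\cap\mathcal E}]\le2Q^{-u/6}$. This proves \eqref{eq:claim}.

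\emph{Step 4: conclusion.} If $k=k_*+4u\le n$, then \eqref{eq:slope} implies $\mathcal B_k$; for $k'>2n$ its condition is automatic. Summing \eqref{eq:claim} over $k$, we get $\tau<k_*+4u$ except with probability $O(n^2e^{-u})$. With \eqref{eq:shamir} and \eqref{eq:lower}, this gives $|T\setminus S_*|\le9u$. Hence $V\le5u+9u+6u=20u$.
\end{proof}

Let $\mathcal C$ be the event that every codeword has norm at most $3\sqrt b$.

\begin{lemma}\label{lem:group}
Fix $\lambda\in[0,1]$, and let $k_0$ be a median of $\tau$ under $\nu^{\otimes2}$. On $\mathcal C$, outside an event of probability $O(n^2e^{-A})$:
\begin{enumerate}
\item[(a)] $X$ is $O(Ab)$-subgaussian under $\nu$;
\item[(b)] $\nu^{\otimes2}(|\tau-k_0|\ge x)\le2e^{A-x/160}$ for all $x\ge0$;
\item[(c)] $k_0\ge n-40A$ in case (i) of Lemma~\ref{lem:block}, and $k_0\le40A$ in case (ii).
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V_{rs}=V(C^r,C^s)$, and define $T_{rs}$ and $\tau_{rs}$ likewise. Let $X^r$ be the signal of replica $r$.

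(a) We bound $\ip{X^1-X^2,X^3-X^4}$ block by block. A block whose four messages are equal contributes zero. If they are neither all equal nor all distinct, the block lies in some $T_{rs}\triangle T_{rs'}$ with $r,s,s'$ distinct. There are at most $\sum_{r\ne s}V_{rs}$ such blocks, and on $\mathcal C$ each contributes at most $36b$. For the remaining blocks, put
\[
w_j=\frac{\lambda Y_j}{1+\lambda^2},\qquad o_j^{rs}=\ip{X^r_j-w_j,\,X^s_j-w_j}\,\one\{C^r_j\ne C^s_j\}.
\]
Then on $\mathcal C$,
\begin{equation}\label{eq:overlap}
\ip{X^1-X^2,X^3-X^4}\le36b\sum_{r\ne s}V_{rs}+\sum_{j\le n}\ \sum_{r\le2<s}|o_j^{rs}| .
\end{equation}

We claim that $\E[\one_{\mathcal C}\exp(|o_j^{rs}|/\sqrt b)]\lesssim1$. By exchangeability, the component of $X^r_j-w_j$ along $Y_j$ is a centered Gaussian of variance at most one. The product of two such components has subexponential norm $O(1)$. For the orthogonal components, condition on $Y$, $H$, the four replicas, and all norms $\|x_{j,c}\|$ and inner products $\ip{x_{j,c},Y_j}$. The joint density depends on the codewords only through these numbers. So the components of distinct codewords orthogonal to $Y_j$ have independent uniform directions. On $\mathcal C$ their inner product is centered and $O(b)$-subgaussian. The claim follows by Cauchy--Schwarz.

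Since $n\le\sqrt b$, the right side of \eqref{eq:overlap} divided by $C_2b$ is a nonnegative combination of the variables $V_{rs}/40$ and $|o_j^{rs}|/\sqrt b$ with total weight at most one, for a suitable constant $C_2$. Jensen's inequality and Lemma~\ref{lem:replica} give
\[
\E\Bigl[\one_{\mathcal C}\exp\frac{\ip{X^1-X^2,X^3-X^4}}{C_2b}\Bigr]\lesssim n^2 .
\]
Now apply Markov's inequality and Lemma~\ref{lem:four}.

(b) We have $|\tau_{12}-\tau_{34}|\le V_{12}+V_{13}+V_{31}+V_{34}$, so $\E e^{|\tau_{12}-\tau_{34}|/160}\lesssim n^2$. Except with probability $O(n^2e^{-A})$, this exponential moment under $\nu^{\otimes4}$ is at most $e^A$. Since $k_0$ is a median, $\nu^{\otimes2}(|\tau-k_0|\ge x)\le2\nu^{\otimes4}(|\tau_{12}-\tau_{34}|\ge x)$.

(c) Except with probability $5ne^{-A}$, we have $k_*=n$ in case (i) and $k_*=0$ in case (ii). Also $\P(|\tau-k_*|>40A)\lesssim n^2e^{-A}$. Passing from $\tau$ to its conditional median at most doubles the failure probability.
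\end{proof}

\paragraph{The keys.}
Put $g=\lceil2000A\rceil$. Our choice of $C_1$ ensures $n\ge4g$. For $1\le l\le\lfloor n/g\rfloor-1$, define
\[
U_l=G_l(\Phi_{lg}(C)),
\]
where the $G_l$ are independent uniformly random functions into $[B]$. Add them to the public data; this does not change $\nu$. Call key $l$ \emph{open} if $lg\le k_0-g/2$, and \emph{hidden} if $lg\ge k_0+g/2$. At most one key is neither.

\begin{lemma}\label{lem:hash}
Fix $\nu$ satisfying Lemma~\ref{lem:group}(b). Some joint value of the open keys has probability at least $1-2e^{-5A}$. If $W\in[B]^a$ lists any $a$ hidden keys, and $f$ is a function of $C$ with $\|f\|\le1$ chosen independently of their functions $G_l$, then
\[
\E_G\sum_w\bigl\|\E_\nu[f\one_{W=w}]-B^{-a}\E_\nu f\bigr\|\le2e^{-2A}.
\]
\end{lemma}

\begin{proof}
Two replicas disagree on an open key with probability at most $2e^{A-g/320}\le2e^{-5A}$. This gives the first claim.

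By Cauchy--Schwarz, the square of the sum over $w$ is at most $\E_{\nu^{\otimes2}}[\ip{f,f'}(B^a\one_{W=W'}-1)]$. Let $r$ count the listed keys with $lg\le\tau$. Then $\P_G(W=W')=B^{r-a}$. Also, $r\ge i\ge1$ implies $\tau\ge k_0+(i-\frac12)g$. So the expected square is at most
\[
\E_{\nu^{\otimes2}}[B^r-1]\le\sum_{i\ge1}2B^ie^{A-(i-1/2)g/160}\le4e^{-4A}.\qedhere
\]
\end{proof}

\subsection{End-to-end analysis}

\begin{proposition}\label{prop:ladder}
There is a $(K,\Lambda)$-ladder with $K\gtrsim b/A^{5/2}$ and $\Lambda\lesssim Ab$. All its targets $q^\theta$ have $O(b^{3/2})$-Lipschitz true scores at every noise level.
\end{proposition}

\begin{proof}
Take $h_*=\lfloor b/(30\Delta)\rfloor$ independent groups, with codebook sizes $M_h=\lceil e^{b/8+3h\Delta}\rceil\le e^{b/4}$ for $1\le h\le h_*$. Concatenate their signals and pad with zeros. This is possible because $h_*nb\le b^2\le d$. Order the keys by group and then by index. Their number is
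\[
K=h_*(\lfloor n/g\rfloor-1)\gtrsim\sqrt{b/A}\cdot\frac{\sqrt b}{A\ln Q}\gtrsim\frac b{A^{5/2}} .
\]
A codeword has norm above $3\sqrt b$ with probability at most $e^{-2b}$. So $\mathcal C$ holds in all groups with probability at least $3/4$, and then $\|X\|\le D$.

Fix $\lambda\in\mathcal G$. On $\mathcal C$, the conclusions of Lemma~\ref{lem:group} hold in all groups except with probability $O(h_*n^2e^{-A})=O(B^{-9})$. The posterior is a product over groups, so (L0) holds.

At most one group has $|I(\lambda)-\ln M_h|<\Delta$. By Lemma~\ref{lem:group}(c), all keys are open in groups with smaller codebooks, and all are hidden in groups with larger codebooks. Thus the open keys form a prefix, of length $\kappa$ say, and all keys after $\kappa+1$ are hidden. At $\lambda=1$ all keys are open, since $\frac b2\ln2>\frac b4+\Delta$. At $\lambda=0$ all are hidden.

The first claim of Lemma~\ref{lem:hash} gives (L1). The second, with $f=1$ and Markov's inequality, gives (L2) except with probability $O(B^{-9})$. At $\lambda=0$ it likewise shows that $U$, given the public data, is within $\delta$ of uniform.

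For (L3), work within one group. Split its keys into those with global index at most $\kappa+1$, denoted $P$, and the rest, denoted $W$. The group contributes at most
\[
\sum_v\sum_w\bigl\|\E_\nu\bigl[\one_{P=v}\,(X-\E_\nu[X\mid P=v])\,\one_{W=w}\bigr]\bigr\| .
\]
At most $B$ values $v$ agree with the most likely value of the open keys. By Lemma~\ref{lem:hash}, each contributes $O(De^{-2A})$ in expectation. The other values contribute $O(De^{-5A})$ in total. Summing over groups and using Markov's inequality, (L3) fails with probability $O(h_*BDe^{-2A}/\delta)=O(B^{-9})$.

The failure probabilities on $\mathcal C$, summed over $\lambda\in\mathcal G$, total $O(B^{-8})$. So we can fix public data in $\mathcal C$ for which each is at most $\delta$. The conditional law of $(X,U)$ is the required ladder.

Finally, given $U=\theta$ and any observation, the groups remain independent, and each signal has squared norm at most $9nb$. By \eqref{eq:tweedie}, the true scores are $(1+9nb)$-Lipschitz.
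\end{proof}

\begin{theorem}[Main lower bound]\label{thm:main}
There is a universal $c>0$ with the following property. For every $(R,N)$-sampler with
\[
1\le R\le c\,\min\{L,\sqrt d\}/\iota^{9/2},
\]
there are a target and estimates satisfying Assumptions~\ref{as:bdd}--\ref{as:acc} on which its total variation error is at least $0.99$. If $1\le R\le c\min\{L^{2/3},\sqrt d\}/\iota^{9/2}$, Assumption~\ref{as:true} can be satisfied as well.
\end{theorem}

\begin{proof}
Take $b=\lfloor\min\{c_1L/A^2,\sqrt d\}\rfloor$ for a small constant $c_1$. For $c$ small enough, the hypothesis ensures $b\ge C_1A^{5/2}$, and Proposition~\ref{prop:ladder} gives $K\ge2R+1$. Theorem~\ref{thm:gate} then yields estimates with Lipschitz constant $O(A^2b)\le L$. For the second claim, replace $L$ by $L^{2/3}$ in the choice of $b$.
\end{proof}

\section{Globally Lipschitz true scores}\label{app:global}

A \emph{gadget} is a rooted tree with a bit on every edge, including an extra edge above the root, whose bit is the gadget's \emph{value}. At a \emph{copy} node all incident bits are equal. At a \emph{parity} node they sum to zero modulo two. We draw a consistent assignment uniformly, and let $X$ be the vector of leaf bits, written as $\pm1$. The children of a node will always be identical gadgets. The \emph{weight} of a gadget is the product of the numbers of children of the copy nodes on a path from the root to a leaf.

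\begin{lemma}\label{lem:cov}
Consider a gadget of weight $\omega$. Under every exponential tilt of $X$, with the value either free or fixed, $\|\Cov(X)\|_{\mathrm{op}}\le2\omega$.
\end{lemma}

\begin{proof}
Independent biased bits conditioned on even parity, and the same bits conditioned on odd parity, can be coupled to differ in exactly one position. To see this, reveal them in order under any coupling. After the first disagreement the remaining conditional laws coincide.

Now couple the laws given $X_i=1$ and $X_i=-1$, working outward from leaf $i$. A disagreement entering a copy node passes to all its other edges. One entering a parity node passes to exactly one other edge. The disagreeing edges form a connected subtree. Only its highest node can be a parity node with two disagreeing children, so it has at most $2\omega$ leaves. Since $|\Cov(X_i,X_j)|$ is at most the probability of disagreement at $j$, every absolute row sum is at most $2\omega$. (If $X_i$ is constant, its row is zero.)
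\end{proof}

Let $p_0,p_1$ be the densities of $aX+Z$ given the two values, at amplitude $a\ge0$. Define
\[
\beta(a)=\TV(p_0,p_1),\qquad P(a)=\frac{1-\beta(a)}2,\qquad \zeta(a)=\int\sqrt{p_0p_1}.
\]
We use the following standard facts; see~\cite{Ari09} for those on $\zeta$.
\begin{itemize}
\item $P$ and $\zeta$ are continuous and nonincreasing, and $2P\le\zeta\le2\sqrt P$.
\item A copy node with $w$ children maps $\zeta$ to $\zeta^w$, and $\beta$ to at most $w\beta$.
\item A parity node with $k$ children maps $\beta$ to $\beta^k$, since $\beta$ is the mean absolute posterior bias of the value. For $k=2$ it maps $\zeta$ to at most $2\zeta$.
\end{itemize}
Call $[a_-,a_+]$ a \emph{window} if $\beta(a_-)\le0.02$ and $P(a_+)\le0.01$. A single leaf has window $[0.02,3]$.

\begin{lemma}\label{lem:sharpen}
Let $w$ be a sufficiently large even integer, and let $m=\lfloor w/\ln w\rfloor$. Given a gadget and a window, there is a new gadget with a window inside the old one and at least $m$ times shorter. Its weight is larger by a factor $w$, and its number of leaves by a factor $e^{O(w)}$.
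\end{lemma}

\begin{proof}
Inside the window, $\zeta$ falls from $0.8$ to $0.2$. So there is a subinterval $[a_1,a_2]$ of the required length with $\zeta(a_1)\ge4^{1/m}\zeta(a_2)$ and $\zeta(a_2)\ge0.2$. Add a copy node with $w$ children, and let $P_w$ be the new error probability. Then $P_w(a_2)\le\zeta(a_2)^w/2$.

At $a_1$ we have the identity $P_w=\frac12\zeta^w\E e^{-|S|/2}$. Here $S$ is a sum of $w$ independent copies of $\xi=\ln(p_0/p_1)$ under the density $\sqrt{p_0p_1}/\zeta$. Multiplying the observation by a suitable sign pattern exchanges $p_0$ and $p_1$, so $\xi$ is symmetric. Also $\E e^{\xi/2}=1/\zeta\le5$, so $\xi$ has variance $O(1)$. Thus $S$ is distributed as the difference of two i.i.d.\ variables of variance $O(w)$. These fall in the same unit interval with probability $\Omega(w^{-1/2})$. Hence $P_w(a_1)\gtrsim\zeta(a_1)^w/\sqrt w$, and for large $w$,
\[
P_w(a_1)/P_w(a_2)\ge c\,4^{w/m}/\sqrt w\ge10^3 .
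\]
Now add a parity node with $k=\lceil2/P_w(a_1)\rceil=e^{O(w)}$ children. The result has $\beta(a_1)\le e^{-4}<0.02$ and $P(a_2)\le kP_w(a_2)<0.01$.
\end{proof}

\begin{theorem}\label{thm:global}
For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. If $d\ge L^{C_\eta}$ and $1\le R\le c_\eta L^{1-\eta}/\iota^2$, then every $(R,N)$-sampler has total variation error at least $0.99$ on some instance satisfying Assumptions~\ref{as:bdd}--\ref{as:true}.
\end{theorem}

\begin{proof}
Choose $w$ so that $m\ge w^{1-\eta}$. Let $s$ be the largest integer with $C_3A^2w^s\le L$, for a large constant $C_3$. Applying Lemma~\ref{lem:sharpen} $s$ times gives a window $[a_-,a_+]\subseteq[0.02,3]$ of length at most $3m^{-s}$.

Next add $\lceil\log_2A\rceil+1$ layers, each a binary copy node followed by a binary parity node. Each layer replaces $4\beta$ and $2\zeta$ by at most their squares. Afterwards $P(a)\le e^{-A}$ for $a\ge a_+$. For $a\le a_-$, both children of the root have $\beta(a)\le e^{-A}$. The weight is $O(Aw^s)$, and there are $O(A^2)e^{O(ws)}$ leaves.

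Put $K=\lfloor m^s/300\rfloor$ and $\lambda_k=\frac12+\frac{k-1}{2K}$. Key $k$ consists of the values of $\log_2B$ independent gadgets, whose signals are multiplied by $a_-/\lambda_k\le6$. Their amplitude is at most $a_-$ when $\lambda\le\lambda_k$, and at least $a_+$ when $\lambda\ge\lambda_{k+1}$. For suitable $c_\eta,C_\eta$, we have $K\ge2R+1$ and the total number of coordinates is at most $d$. Pad with zeros.

We check that this is a ladder. The keys are uniform and $\|X\|\le D$. Lemma~\ref{lem:cov} bounds the covariance of every tilt, which gives (L0) with $\Lambda=O(Aw^s)$. Take $\kappa=\#\{k\in[K]:\lambda_{k+1}\le\lambda\}$. The expected posterior probability of misdecoding $U_{\le\kappa}$ is at most $de^{-A}$.

Consider a gadget belonging to a key after $\kappa+1$. Its two halves are independent under the posterior, and their values have posterior biases $\gamma_1,\gamma_2$ with $\E|\gamma_i|\le e^{-A}$. Its own value $v$ has bias $\gamma_1\gamma_2$. If $X^{(1)}$ and $v_1$ are the signal and value of the first half, then
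\[
\E_\nu\bigl\|\E_\nu[X^{(1)}\mid v]-\E_\nu X^{(1)}\bigr\|
=|\gamma_2|\,\bigl\|\E_\nu[(X^{(1)}-\E_\nu X^{(1)})(-1)^{v_1}]\bigr\|\le2D|\gamma_2|,
\]
and symmetrically for the second half. Since $dDe^{-A}\le B^{-8}$, summing over gadgets and applying Markov's inequality gives (L1)--(L3) with probability at least $1-\delta$.

Theorem~\ref{thm:gate} now gives estimates with Lipschitz constant $O(A^2w^s)\le L$. By Lemma~\ref{lem:cov} with the values fixed, and \eqref{eq:tweedie}, the true scores are also $L$-Lipschitz.
\end{proof}

\section{Matching upper bounds}\label{app:upper}

Nothing in this appendix is new. For our targets, \cite[Theorem 2]{ABC25} gives error $\eps$ in $O(\sqrt d\,\mathrm{polylog}(d/\eps))$ expected rounds with exact scores. The sampler of~\cite{CCC26} attains the $\sqrt d$ rate with sufficiently accurate approximate scores. We recall why Picard iteration~\cite{GCC24,CRYR24} needs no Lipschitz assumption on the true scores.

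\begin{proposition}
Let $\eps\in(0,1/2)$ and $T=C\ln(d/\eps)$. Under Assumptions~\ref{as:bdd}--\ref{as:acc}, total variation error $O(\eps+\esc\sqrt T)$ is achievable in $O(L\ln^2(d/\eps))$ rounds with $\mathrm{poly}(d,L,1/\eps)$ queries.
\end{proposition}

\begin{proof}
The reverse SDE is $\mathrm dy=(-y+2f_{T-t}(y))\,\mathrm dt+\sqrt2\,\mathrm dB$, where $f_t(y)=y+\nabla\ln q_t(y)$. By \eqref{eq:tweedie}, $\|f_t\|\le D$, and the derivatives of $f_t(y)$ in $t$ and $y$ are at most $\mathrm{poly}(d)(1+\|y\|)$. Let $\wh f_t(y)$ be the projection of $y+\wh s_t(y)$ onto the ball of radius $D$. It is $(L+1)$-Lipschitz and $\esc$-accurate. Start from $\cN(0,I)$ and freeze $\wh f$ on a grid of spacing $1/\mathrm{poly}(d,L,1/\eps)$. The Girsanov argument of~\cite{CCL23} bounds the error of this scheme by $O(\eps+\esc\sqrt T)$.

On a time window of length $1/(4L+4)$, a Picard iteration takes one round and halves the largest change in the frozen values. After $O(\ln(d/\eps))$ iterations, the computed path has an adapted drift within $\eps/\sqrt T$ of the scheme's drift along that same path. By Girsanov's theorem this adds $O(\eps)$ error. There are $O(LT)$ windows.
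\end{proof}

\section{Helper lemmas}\label{app:helper}

\begin{lemma}\label{lem:defect}
Let $a\ge1$, and suppose $\E e^{\ip{v,X-z}}\le e^{a+\Lambda\|v\|^2/2}$ for all $v$. Then $\|\E X-z\|\le\sqrt{2a\Lambda}$, and $X$ is $O(a\Lambda)$-subgaussian. The hypothesis holds for a $\Lambda$-subgaussian vector of mean $z$ conditioned on an event of probability at least $e^{-a}$.
\end{lemma}

\begin{proof}
The bound on the mean follows from Jensen's inequality by optimizing over $v$. For a unit vector $u$, the Chernoff bound gives
\[
\P(|\ip{u,X-z}|\ge r)\le\min\{1,\,2e^{a-r^2/(2\Lambda)}\}\le2e^{-cr^2/(a\Lambda)}.
\]
The equivalence of subgaussian tail and moment generating function bounds gives the second claim. The last claim is immediate.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\nu$ be a law of $(X,U)$ under which $X$ is $\Lambda$-subgaussian, and let $\nu_v\propto e^{\ip{v,X}}\nu$. Then $\TV(\nu,\nu_v)\le\sqrt\Lambda\|v\|/2$. If $X$ is also $\Lambda$-subgaussian under $\nu_v$, then $\|\E_{\nu_v}X-\E_\nu X\|\le\Lambda\|v\|$.
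\end{lemma}

\begin{proof}
We have $\KL(\nu\|\nu_v)=\ln\E_\nu e^{\ip{v,X-\E_\nu X}}\le\Lambda\|v\|^2/2$, so Pinsker's inequality gives the first claim. Let $\mu$ be the difference of the means. The variational formula for $\KL$ shows that both $\KL(\nu\|\nu_v)$ and $\KL(\nu_v\|\nu)$ are at least $\|\mu\|^2/(2\Lambda)$. Their sum equals $\ip{v,\mu}$.
\end{proof}

\begin{lemma}\label{lem:four}
Let $X^1,\dots,X^4$ be i.i.d.\ and bounded, and let $a\ge1$. If $\E e^{\ip{X^1-X^2,X^3-X^4}/\Lambda}\le e^{2a}$, then $X^1$ is $O(a\Lambda)$-subgaussian.
\end{lemma}

\begin{proof}
Put $W=X^1-X^2$ and $W'=X^3-X^4$, so that $\|\E W^{\otimes k}\|^2=\E\ip{W,W'}^k$. By Jensen's inequality and Cauchy--Schwarz,
\[
\E e^{\ip{v,X^1-\E X^1}}\le\sum_{k\ge0}\frac{\ip{v^{\otimes k},\E W^{\otimes k}}}{k!}
\le e^{\Lambda\|v\|^2/2}\bigl(\E e^{\ip{W,W'}/\Lambda}\bigr)^{1/2}.
\]
Apply Lemma~\ref{lem:defect}.
\end{proof}

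\end{document}
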